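# Cross-Validation and Moody's Criterion for Singular Networks: Three Derivatives per Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Three theorems are given on cross-validation in nonlinear Gaussian regression with $p$ parameters. The parameters need not be identifiable, the Hessian may be singular, and the training criterion may have many minima. Theorem 1 justifies the approximate jackknife formula, with a pseudo-inverse, under finite smoothness and a leverage condition. Theorem 2 shows that, for a true model with a fixed penalty, Moody's criterion is asymptotically equivalent to cross-validation whenever the model and penalty have $s>3p$ derivatives. For models that are smooth in the input, the difference is $O_P(n^{-1-\kappa})$ for every $\kappa<1/2-3p/(2s)$. A version for misspecified models and strong penalties holds when $s>4p$. Theorem 3 gives counterexamples with $3p-O(\sqrt p)$ and $4p-O(\sqrt p)$ derivatives, so the constants 3 and 4 are optimal.

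## 1 INTRODUCTION

Comparing architectures by leave-one-out cross-validation takes $n$ extra fits of each network, so a formula based on one fit is valuable. Stone (1977) linked cross-validation to Akaike's criterion. Liu (1993) extended the link to penalized nonlinear regression and recovered the *effective number of parameters* of Moody (1992). These arguments need a regular model, in which the estimator is stable and the Hessian is invertible. A network with one redundant hidden unit is already not regular.

Later guarantees also rely on curvature. This is so in fixed dimension, where the error is $O(n^{-2})$ (Beirami et al., 2017; Giordano et al., 2019; Wilson et al., 2020), and in high-dimensional convex problems (Rahnama Rad and Maleki, 2020; Bellec, 2026). Rubinstein and Hopkins (2026) require strong convexity only near the Newton step. For singular models, Watanabe (2010) proved an equivalence between Bayesian cross-validation and WAIC, which assumes analyticity and concerns the posterior rather than a point estimator. Hansen and Sokol (2014) computed the divergence of a nonlinear least squares fit when the Hessian is invertible.

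We show that smoothness can take the place of regularity, and we determine to leading order how much is needed. In section 2 we treat the jackknife estimator (theorem 1). In section 3 we obtain the equivalence of the criteria (theorem 2) and the matching counterexamples (theorem 3). Each theorem is followed by an outline, and the complete proofs are in section 4.

The proofs use the leave-one-out lemma of Craven and Wahba (1979), the identity of Stein (1981), and the convex potential that Hansen and Sokol also use. The idea of studying smooth maps, and maxima of smooth families, through semialgebraic approximation is Yomdin's (Yomdin, 1983; Yomdin and Comte, 2004). The counterexample is in the spirit of Whitney (1935).

## 2 JACKKNIFE ESTIMATOR WITH A SINGULAR HESSIAN

Let the inputs $x_1,\dots,x_n$ be fixed. Let $y_i=\mu_i+\epsilon_i$ with independent $\epsilon_i\sim\mathcal N(0,1)$, so that $y$ is measured in units of the noise level. For a regression function $\eta_\theta(x)$ and a penalty $g\ge0$ on $\Theta=[0,1]^p$, put

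$$\mathcal U(\theta)=\sum_{i=1}^n (y_i-\eta_\theta(x_i))^2+g(\theta).$$

Let $\hat\theta$ be a global minimizer of $\mathcal U$, and let $\hat\theta_{-i}$ be a global minimizer with the $i$th square deleted. Any measurable choices are allowed. Write $\eta(\theta)=(\eta_\theta(x_i))_{i\le n}$, $\hat\eta=\eta(\hat\theta)$ and $\hat\epsilon=y-\hat\eta$.

Derivatives at an optimizer are taken in its *free* coordinates, those strictly between 0 and 1. Let $J$ be the Jacobian of $\eta$ at $\hat\theta$, and set

$$H=\tfrac12\nabla^2\mathcal U(\hat\theta),\qquad S=JH^+J^t,\qquad \mathrm{df}=E\langle\epsilon,\hat\eta\rangle .$$

Here $H^+$ is the pseudo-inverse, and $S=0$ if no coordinate is free. With the sign given by Newton's method, Liu's approximation reads $\hat\theta_{-i}-\hat\theta\approx-H^{-1}\nabla\eta_{\hat\theta}(x_i)\hat\epsilon_i$. Unidentifiable parameters need not obey such a formula, so we study the change in prediction,

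$$\delta_i=\eta_{\hat\theta_{-i}}(x_i)-\eta_{\hat\theta}(x_i).$$

The $C^s$ norm bounds the derivatives up to order $k=\lceil s\rceil-1$ and the Hölder constants, with exponent $s-k$, of those of order $k$. For a vector-valued map we take the supremum over its inner products with unit vectors. The model may depend on $n$. Let $\log n\le N\le n^{1/10}$ and $c\in\{3,4\}$, and assume the following.

**(A)** For all $i$, $|\mu_i|\le N$ and $\|\theta\mapsto\eta_\theta(x_i)\|_{C^s}\le N$.

**(B)** There is a nonrandom orthogonal projection $P\neq0$ of $\mathbb R^n$, with complement $P^\perp$, such that $\max_iP_{ii}\le N/n$ and $\|P^\perp\eta\|_{C^s}\le n^{-3}$.

**(C)** $\|g\|_{C^s}\le Nn^{(c-2)/2}$. If $c=3$, we also require

$$\Delta_0:=\min_\theta\{|\mu-\eta(\theta)|^2+g(\theta)\}\le N. \tag{1}$$

The case $c=3$ includes the setting in which Liu derives Moody's criterion, a true model with a fixed prior. The case $c=4$ allows any bounded mean and a penalty proportional to $n$. Condition (B) excludes points of high leverage, which spoil the approximation even in linear regression.

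**Theorem 1** *Assume (A), (B) and (C) with $s>cp$, and let $0<\kappa<\frac12-\frac{cp}{2s}$. There is a constant $C=C(p,s,\kappa)$ such that, with probability at least $1-C/N$,*

$$\sum_{i=1}^n|\delta_i+S_{ii}\hat\epsilon_i|\le CN^{9}(1+\mathrm{df})\,n^{-\kappa}. \tag{2}$$

Outline. The fit is a subgradient of a convex function of $y$. Deleting a point amounts to moving $y$ by about $n^{-1/2}$ along a line. At most points of that line the convex function has an expansion of any order below $s/p$, and its quadratic coefficient is given by $S$.

*Example 1*: Draw the inputs independently from a density bounded below on $[0,1]^d$, and condition on them. Suppose the means are bounded and $x\mapsto\eta_\cdot(x)$ is a fixed $C^r$ map into $C^s(\Theta)$, with $r>40d$.

Divide the input cube into $K^d$ cells, where $K=\lceil n^{4/r}\rceil$, and let $P$ project on the piecewise polynomials of degree less than $r$. Taylor's formula gives $\|P^\perp\eta\|_{C^s}=O(\sqrt nK^{-r})=O(n^{-7/2})$. By Hoeffding's inequality and a union bound, with probability tending to one the Gram matrix of the rescaled monomials in every cell is at least a constant times $nK^{-d}$. Then $P_{ii}=O(K^d/n)$. Thus (A) and (B) hold with $N=O(n^{4d/r})$.

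*Example 2*: With the same inputs, take a fixed feed-forward network whose activation is infinitely differentiable, with each derivative of polynomial growth. Let $\mu=\eta(\theta_0)$ and $g=\lambda|\theta|^2$ with fixed $\lambda>0$, and minimize over all of $\mathbb R^p$.

For any of the $n+1$ training sets, let $Z(\theta)$ be the sum of squares at $\theta_0$ minus that at $\theta$. Then $Ee^{Z(\theta)/2}=1$. Take a union bound over the training sets and over grids of mesh $(nR)^{-C}$ in the balls of integer radius $R$. With probability tending to one, this gives $Z(\theta)\le C\log(n(2+|\theta|))$ everywhere.

A minimizer satisfies $\lambda|\theta|^2\le\lambda|\theta_0|^2+Z(\theta)$, so all minimizers lie inside $[-\log n,\log n]^p$. Rescaling this cube to $\Theta$ leaves $S$ unchanged and costs only powers of $\log n$. The conditions therefore hold with $c=3$, with any $s$, and with $N$ an arbitrarily small power of $n$.

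## 3 CROSS-VALIDATION AND THE CRITICAL SMOOTHNESS

Let $\mathcal E=|\hat\epsilon|^2/n$ be the training error. We compare

$$\mathcal T_{\rm CV}=\frac1n\sum_i(y_i-\eta_{\hat\theta_{-i}}(x_i))^2,\qquad 
\mathcal T_{\rm L}=\mathcal E+\frac2n\sum_i\hat\epsilon_i^2S_{ii},\qquad 
\mathcal T_{\rm M}=\mathcal E+\frac2n\operatorname{tr}S .$$

At an interior minimum with invertible $H$, the last two are equations 11 and 12 of Liu (1993). The trace of $S$ is Moody's effective number of parameters.

**Theorem 2** *Under the hypotheses of theorem 1, with probability at least $1-C/N$,*

$$n|\mathcal T_{\rm CV}-\mathcal T_{\rm L}|\le CN^{10}(1+\mathrm{df})\,n^{-\kappa}. \tag{3}$$

*If equation 1 holds, then $\mathrm{df}\le CN$ and, with probability at least $1-C/N$,*

$$n|\mathcal T_{\rm CV}-\mathcal T_{\rm M}|\le CN^{11}n^{-\kappa}. \tag{4}$$

Outline. Expand the squares and apply theorem 1. Condition (B) then allows the squared residuals to be replaced by the noise variance.

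*Example 1* (continued): For a true model with a fixed $C^s$ penalty and $s>3p$, we get $n(\mathcal T_{\rm CV}-\mathcal T_{\rm M})\to0$ in probability as soon as $r>44d/\kappa$. If $r$ can be taken arbitrarily large, the difference is $O_P(n^{-1-\kappa})$ for every admissible $\kappa$.

*Example 2* (continued): However redundant the architecture, $\mathcal T_{\rm CV}-\mathcal T_{\rm M}=O_P(n^{-3/2+\gamma})$ for every $\gamma>0$. The exponent $3/2$ cannot be raised even when one fits a constant, since then $n(\mathcal T_{\rm CV}-\mathcal T_{\rm M})=2(\mathcal E-1)+O_P(1/n)$.

The next theorem shows that the demand for about $cp$ derivatives is real. A straight line, suitably parametrized, is enough.

**Theorem 3** *Let $c\in\{3,4\}$, let $1\le m<p$ be an integer, and let $2<s<(p-m)(c-2/m)$. Take $x_i=(-1)^i$ and $\mu=0$. There are functions $\alpha,\beta\in C^s(\Theta)$, independent of $n$ and with $\beta\geq0$, such that the model*

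$$\eta_\theta(x)=\alpha(\theta)+\beta(\theta)x,\ \ g=0\quad(c=3),\qquad\qquad \eta_\theta(x)=\alpha(\theta),\ \ g=n\beta\quad(c=4)$$

*satisfies (A), (B), (C) and equation 1 with $N=\log n$ for large $n$, and has the following property. Along a sequence of sample sizes, on events whose probabilities are bounded away from zero,*

$$n(\mathcal T_{\rm CV}-\mathcal T_{\rm L})\to2,\qquad n(\mathcal T_{\rm CV}-\mathcal T_{\rm M})\to2 .$$

Outline. The intercept is pinned near a grid of spacing $o(1/n)$. The Hessian sees a frozen parameter, while cross-validation sees a free one.

*Remark*: With $m=\lfloor\sqrt p\rfloor$ we have $(p-m)(c-2/m)\ge cp-6\sqrt p-2$. The critical smoothness therefore lies between this number and $cp$. We do not determine it within that window.

*Remark*: Theorem 2 is a statement in probability, and it does not say that $\mathcal T_{\rm M}$ is unbiased. When the fit has jumps, its expected divergence can be smaller than $\mathrm{df}$ (Hansen and Sokol, 2014).

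## 4 AUXILIARY LEMMAS AND COMPLETE PROOFS

We prove three lemmas before turning to the theorems. The constant $C$ may change from line to line. We may assume that $n$ is large, since otherwise the probability bounds are vacuous for large $C$.

Call a semialgebraic set or function *simple* if the number and degrees of the polynomials defining it are bounded in terms of $p$ and $s$. The coefficients are arbitrary. We use two known results.

**(F1)** (van den Dries, 1998, chapters 2, 3, 6 and 7, with the coefficients as parameters.) A set defined from simple sets by a fixed first-order formula is simple. A simple family of nonempty sets has a simple selection. A simple subset of $\mathbb R$ consists of at most $C$ points and intervals. For each $k$, the domain of a simple function of one variable splits into at most $C_k$ points and open intervals, on each of which the function is $C^k$ and its derivatives up to order $k$ have constant sign.

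**(F2)** (Szemerédi, 1974.) A sequence on $K$ symbols with no equal neighbours, and with no alternating subsequence $a,b,a,b,\dots$ of length $l$, has length at most $C_lK\log(2K)$.

A convex function $\varphi$ on $\mathbb R$ has a second-order expansion almost everywhere. Its second derivative $\varphi''$ in this sense is the density of the absolutely continuous part of the measure $d\varphi'$.

**Lemma 1** *Let $a,b\in C^s(\Theta)$ with $s>2p$, and let $\varphi(t)=\max_\theta\{ta(\theta)-b(\theta)\}$. For almost every $t$, every maximizer $\theta$ satisfies*

$$\nabla a^tH^+\nabla a=\varphi''(t),\qquad H=\nabla^2(b-ta)(\theta).$$

Proof. Let $\varphi$ have a second-order expansion at $t$. Then $a(\theta)=\varphi'(t)$ and $H\succeq0$. For $z$ supported on the free coordinates, bound $\varphi(t+u)$ from below by using the point $\theta+uz$. Letting $u\to0$ gives

$$2\nabla a^tz-z^tHz\le\varphi''(t).$$

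Hence $\nabla a$ lies in the range of $H$, and $q:=\nabla a^tH^+\nabla a\le\varphi''(t)$.

If the inequality is strict, choose rationals with $q<c_1<c_2<\varphi''(t)$. The Cauchy–Schwarz inequality gives $\nabla a\nabla a^t\preceq c_1H$. On some bounded open interval $I\ni t$ with rational endpoints,

$$\varphi(t')\ge\varphi(t)+\varphi'(t)(t'-t)+\tfrac12c_2(t'-t)^2. \tag{5}$$

Fix $c_1$, $c_2$, $I$ and the open face of $\Theta$ containing $\theta$. There are countably many choices, so it suffices to show that the set $E$ of the corresponding $t$ is null. In this proof constants may depend on these choices and on $a,b$.

Divide the face into at most $r^{-p}$ closed cubes $Q$ of side $r$, and rescale each to unit size. In the new coordinates, the Taylor polynomials $a_Q,b_Q$ approximate $a,b$ in $C^2$ within $C\tau$, where $\tau=r^s$. Put $F_t=b_Q-ta_Q$. Let $E_Q$ consist of those $t\in E$ for which such a maximizer lies in $Q$. For these $t$ we have $\varphi(t)=-\min_QF_t+O(\tau)$, and the maximizer satisfies

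$$F_t\le\min_QF_t+C\tau,\qquad|\nabla F_t|\le C\tau,\qquad\nabla a_Q\nabla a_Q^t\preceq c_1\nabla^2F_t+C\tau\,\mathrm{Id}. \tag{6}$$

Equation 6 defines a simple subset of $I\times Q$. By (F1), its projection on $I$ splits into at most $C$ points and intervals with the following property. On each interval there is a $C^1$ solution $\vartheta(t)$ of equation 6, and all coordinates of $\vartheta$ and of $\zeta(t)=\nabla F_t(\vartheta(t))$ are monotone. On such an interval, $\int|\vartheta'|\le C$ and $\int|\zeta'|\le C\tau$.

Put $\bar a=a_Q\circ\vartheta$. Since $\zeta'=\nabla^2F_t\,\vartheta'-\nabla a_Q$, the last inequality in equation 6 gives

$$(\bar a')^2\le c_1\bar a'+c_1|\zeta'||\vartheta'|+C\tau|\vartheta'|^2 .$$

Therefore $\bar a'\le c_1+C(|\zeta'||\vartheta'|)^{1/2}+C\sqrt\tau|\vartheta'|$. Integrating and using Cauchy–Schwarz, we get

$$\bar a(t')-\bar a(t)\le c_1(t'-t)+C\sqrt\tau\qquad(t<t').$$

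Also $\frac{d}{dt}F_t(\vartheta(t))=\zeta^t\vartheta'-\bar a$. Hence $\varphi(t')-\varphi(t)=\int_t^{t'}\bar a+O(\tau)$ for points $t,t'\in E_Q$ of the interval.

Take three such points $t_1<t_2<t_3$, with gaps at least $\Delta\ge\sqrt\tau$. The chord slope of $\varphi$ on $[t_2,t_3]$ exceeds that on $[t_1,t_2]$ by at most $c_1(t_3-t_1)/2+C\sqrt\tau$. By equation 5 at $t_2$, the excess is at least $c_2(t_3-t_1)/2$. Thus $\Delta\le C\sqrt\tau$.

It follows that $E_Q$ has outer measure at most $C\sqrt\tau$. So $E$ has outer measure at most $Cr^{s/2-p}$, which tends to zero with $r$. ∎

For a function $f$ of one variable and $\nu>0$, let $A_f(t)$ be the least $A\in[0,\infty]$ such that some polynomial $\pi$ of degree less than $\nu$ satisfies

$$|f(t+u)-\pi(u)|\le A|u|^\nu\qquad(|u|\le1).$$

This quantity is lower semicontinuous under uniform convergence of $f(t+\cdot)$, which gives the measurability needed below.

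**Lemma 2** *Let $0<\nu<s/p$ and $1\le\Lambda^2\le B$. Let $w:\Theta\to\mathbb R^n$ and $G:\Theta\to[0,\infty)$ satisfy $\|w\|_{C^s}\le B/\Lambda$ and $\|G\|_{C^s}\le B$. For vectors $w_0,v$, put*

$$f(t)=\min_\theta\{|w(\theta)-w_0-tv|^2+G(\theta)\}.$$

*If $f\le\Lambda^2$ on $[-1,2]$, then for every $x>0$ the set $\{t\in[0,1]:A_f(t)>Bx^\nu\}$ has measure at most $C(p,s,\nu)/x$.*

Proof. For $j\ge0$, divide $\Theta$ into $2^{jp}$ equal cubes $Q$. Let $\tau_j=C_0B2^{-js}$, with $C_0\geq1$ large. Taylor's formula gives polynomials of degree less than $s$ such that $|w-w_Q|\le\tau_j/\Lambda$ and $G\le G_Q\le G+\tau_j$ on $Q$. Define

$$f_Q(t)=\min_{\theta\in Q}\{|w_Q(\theta)-w_0-tv|^2+G_Q(\theta)\}.$$

The expression in braces is a polynomial of bounded degree in $p+1$ variables, so $f_Q$ is simple whatever $n$ is.

Let $f_j=\min_Qf_Q$ if $\tau_j<\Lambda^2$, and let $f_j=0$ otherwise. In particular $f_0=0$. We claim that $|f-f_j|\le C\tau_j$ on $[-1,2]$. This is clear in the second case. In the first, evaluation at a minimizer for $f$ gives $f_j\le f+4\tau_j\le5\Lambda^2$. Evaluation at a minimizer for $f_j$ then gives $f\le f_j+6\tau_j$. Hence

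$$f=\sum_{j\ge1}\psi_j,\qquad\psi_j=f_j-f_{j-1},\qquad|\psi_j|\le C\tau_j .$$

Order the cubes of level $j$. As $t$ increases, list the first cube attaining $\min_Qf_Q(t)$, omitting immediate repetitions. Each set $\{f_Q\le f_{Q'}\}$ is simple, so the list is finite and any two cubes alternate at most $C$ times. By (F2), its length is at most $Cj2^{jp}$.

Let $k=\lceil\nu\rceil$. Apply (F1) on each interval where the listed cubes of levels $j$ and $j-1$ are both constant. We obtain a set $Z_j$ of at most $Cj2^{jp}$ points, between which $\psi_j$ is $C^{k+1}$ with monotone derivatives up to order $k$.

Let $x\ge1$ and $r_j=x^{-1}j^{-3}2^{-jp}$. Outside a set of measure $C/x$, a point $t\in[0,1]$ is farther than $r_j$ from $Z_j$ for every $j$. Fix such a $t$.

If $\psi'$ is monotone on $[t'-z,t'+z]$, then $\psi'(t')$ lies between the two chord slopes, so $|\psi'(t')|\le2\sup|\psi|/z$. Using this $k$ times gives

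$$|\psi_j^{(l)}|\le C\tau_jr_j^{-l}\quad\text{on }[t-r_j/2,\,t+r_j/2],\qquad l\le k.$$

Let $\pi_j$ be the Taylor polynomial of $\psi_j$ at $t$, of degree $k-1$. Its remainder is at most $C\tau_j(|u|/r_j)^k$ for $|u|\le r_j/2$. For $r_j/2<|u|\le1$, bounding each term separately gives $C\tau_j(|u|/r_j)^{k-1}$. In both ranges the remainder is at most $C\tau_j(|u|/r_j)^\nu$.

Since $s>\nu p$, we have $\sum_j\tau_jr_j^{-\nu}\le CBx^\nu$. Thus $\sum_j\pi_j$ converges and $A_f(t)\le CBx^\nu$. Rescaling $x$ proves the lemma, which is trivial for bounded $x$. ∎

Now let $V$ be the range of $P$, so that $\dim V=\operatorname{tr}P\le N$. Define the convex function

$$\Phi(y)=\max_\theta\{\langle y,\eta(\theta)\rangle-\tfrac12|\eta(\theta)|^2-\tfrac12g(\theta)\}=\tfrac12|y|^2-\tfrac12\min\mathcal U. \tag{7}$$

The vector $\hat\eta$ is a subgradient of $\Phi$ at $y$. For a fixed unit vector $v$, write

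$$y=y^0+tv,\qquad t=\langle\epsilon,v\rangle. \tag{8}$$

Then $t$ is standard normal and independent of $y^0$. Apply lemma 1, conditionally on $y^0$, to $\varphi(t)=\Phi(y^0+tv)$. Almost surely,

$$\varphi'(t)=\langle v,\hat\eta\rangle,\qquad\varphi''(t)=v^tSv. \tag{9}$$

**Lemma 3** *Under the hypotheses of theorem 1, $0\le\mathrm{df}\le2N^{3/2}\sqrt n$. Put $M=N^2(1+\mathrm{df})$. On an event $\Omega$ of probability at least $1-C/N$, we have $|P\epsilon|\le N$, $\max_i|\epsilon_i|\le N$, $\operatorname{tr}(P^\perp S)\le n^{-2}$, and*

$$0\le\Phi(y+u)-\Phi(y)-\langle\hat\eta,u\rangle\le M|u|^2\qquad(u\in V,\ |u|\le N^{-2}). \tag{10}$$

Proof. The bounds on $\epsilon$ follow from $E|P\epsilon|^2\le N$ and the normal tail bound.

Let $\rho$ be the standard normal density. Integration by parts along the line in equation 8 gives

$$\mathrm{df}(v):=E\langle\epsilon,v\rangle\langle\hat\eta,v\rangle=E\int\rho\,d\varphi'\ \ge\ E\,v^tSv\ \ge0 .$$

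These numbers sum to $\mathrm{df}$ over any orthonormal basis. Over a basis of $V^\perp$ they sum to $E\langle\epsilon,P^\perp\hat\eta\rangle\le n^{-5/2}$, and Markov's inequality then bounds $\operatorname{tr}(P^\perp S)$. Over a basis of $V$ they sum to at most $E|P\epsilon|\cdot N\sqrt n$. This proves the bound on $\mathrm{df}$.

Suppose that $|t|\le N$ and that $\varphi(t+z)-\varphi(t)-z\varphi'(t)>xz^2$ for some $|z|\le1/N$. Then the interval $I=[t-|z|,t+|z|]$ has $d\varphi'$-measure greater than $x|z|$. The density $\rho$ varies by a bounded factor on $I$, so

$$\int_I\rho\,dt\le\frac Cx\int_I\rho\,d\varphi' .$$

Cover all such $t$ by a subfamily of these intervals with bounded overlap. The event in question thus has probability at most $C\,\mathrm{df}(v)/x$.

Take $x=M/N$ and sum over an orthonormal basis $(v^{(j)})$ of $V$. Except with probability $C/N$, the remainder in equation 10 at $u=zv^{(j)}$ is at most $xz^2$, for all $j$ and all $|z|\le1/N$. A general $u\in V$ is a convex combination of the points $\pm\|u\|_1v^{(j)}$, where the norm is taken in this basis and $\|u\|_1\le\sqrt N|u|$. Convexity gives equation 10. ∎

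**Proof of Theorem 1.** Define $\nu$ by $\kappa=\frac12-\frac c{2\nu}$, so that $c<\nu<s/p$. Put $h=3N^{3/2}n^{-1/2}$. For large $n$ we have $2h\le N^{-2}$.

Let $e_i$ be the $i$th coordinate vector. Write $Pe_i=\ell_iv_i$, where $v_i\in V$ is a unit vector and $0\le\ell_i\le\sqrt{N/n}$. Define

$$\varphi_i(u)=\Phi(y+uv_i)-\Phi(y)-u\langle\hat\eta,v_i\rangle,\qquad q_i=v_i^tSv_i,\qquad A_i=A_{\varphi_i}(0).$$

We work on $\Omega$. Equations 9 and 10 give $0\le q_i=\varphi_i''(0)\le2M$.

*Step 1: deletion is a short move along a line.* Let $r_i=y_i-\eta_{\hat\theta_{-i}}(x_i)$, so that $|r_i|\le3N$. The point $\hat\theta_{-i}$ minimizes the full criterion for the data $y-r_ie_i$, because the restored square is nonnegative and vanishes at that point.

Put $u_i=-r_i\ell_i$, so that $|u_i|\le h$. Replacing $y-r_ie_i$ by $y+u_iv_i$ changes the expression in braces in equation 7 by at most $3Nn^{-3}$, uniformly in $\theta$. Therefore $d_i=\langle\eta(\hat\theta_{-i})-\hat\eta,v_i\rangle$ satisfies

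$$\varphi_i(u)\ge\varphi_i(u_i)+d_i(u-u_i)-n^{-2}\quad\text{for all }u. \tag{11}$$

Condition (B) also gives $|\delta_i-\ell_id_i|\le2n^{-3}$. Taking $u=u_i\pm h$ in equation 11 and using equation 10, we get $|d_i|\le5Mh$.

Since $S\succeq0$ and $\operatorname{tr}(P^\perp S)\le n^{-2}$, the triangle inequality for the seminorm defined by $S$ gives $|\sqrt{S_{ii}}-\ell_i\sqrt{q_i}|\le1/n$. Hence

$$|\delta_i|\le\frac{CMN^2}{n},\qquad S_{ii}\le\frac{CMN}{n},\qquad|S_{ii}-\ell_i^2q_i|\le CMn^{-3/2}. \tag{12}$$

*Step 2: linearization.* Let $X_i=\max\{(A_ih^{\nu-2})^{1/\nu},\,N^2h\}$. We claim that

$$|d_i-q_iu_i|\le CMh\min(1,X_i). \tag{13}$$

For $X_i>1/2$ this follows from step 1. Otherwise put $U=h/X_i$, so that $2h\le U\le N^{-2}$ and $A_iU^\nu\le h^2$.

The polynomial in the definition of $A_i$ has the form $\pi(u)=q_iu^2/2+\sum_{3\le l<\nu}b_lu^l$. By equation 10, $|\pi|\le2MU^2$ on $[-U,U]$. All norms on polynomials of bounded degree are equivalent, so $|b_l|\le CMU^{2-l}$. Consequently

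$$|\pi'(u_i)-q_iu_i|\le CMhX_i,\qquad|\pi''|\le CM\ \text{ on }[-2h,2h].$$

On this interval $|\varphi_i-\pi|\le A_i(2h)^\nu\le Ch^2X_i^2$. Moreover $n^{-2}\le h^2X_i^2$. Equation 11 at $u=u_i\pm hX_i$ now yields $|d_i-\pi'(u_i)|\le CMhX_i$, which proves the claim.

*Step 3: most $X_i$ are small.* Use equation 8 with $v=v_i$. On $\Omega$ we have $|t|\le N$, $|P(y^0-\mu)|\le N$ and $|P^\perp y^0|\le2N\sqrt n$. Fix any $y^0$ with the last two properties, and set

$$w=P\eta,\qquad w_0=Py^0,\qquad G=g+|P^\perp\eta|^2-2\langle y^0,P^\perp\eta\rangle+1 .$$

By (B), $G\ge0$ and $\|G-g\|_{C^s}\le C$. With $f$ as in lemma 2, $\Phi(y^0+tv_i)$ equals $-f(t)/2$ plus a quadratic polynomial in $t$. Thus $A_i=A_f(t)/2$.

Evaluate the expression defining $f$ at a parameter attaining $\Delta_0$. This gives $f\le2\Delta_0+CN^2$ for $|t|\le N+3$. In both cases of (C), $\Delta_0\le5N^2n^{c-3}$. Also $\|w\|_{C^s}\le N\sqrt n$. So lemma 2 applies, after translation, on each of the unit intervals covering $[-N,N]$, with

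$$\Lambda=C_1Nn^{(c-3)/2},\qquad B=C_1^2N^2n^{(c-2)/2}$$

and $C_1$ a large constant. Since $B/h^2\le Cn^{c/2}$,

$$(Bh^{\nu-2})^{1/\nu}=h(B/h^2)^{1/\nu}\le CN^{3/2}n^{-\kappa}.$$

The density of $t$ is bounded, so

$$\Pr\{\Omega,\ (A_ih^{\nu-2})^{1/\nu}>x\}\le CN^{5/2}n^{-\kappa}/x .$$

Integrate over $0<x<1$, bounding the probability by one for $x<1/n$. As $\log n\le N$, we get $E[1_\Omega\min(1,X_i)]\le CN^{7/2}n^{-\kappa}$. By Markov's inequality, outside a further event of probability $C/N$,

$$\frac1n\sum_i\min(1,X_i)\le N^{9/2}n^{-\kappa}. \tag{14}$$

*Step 4: summation.* Since $\hat\epsilon_i=r_i+\delta_i$,

$$\delta_i+S_{ii}\hat\epsilon_i=(\delta_i-\ell_id_i)+\ell_i(d_i-q_iu_i)+(S_{ii}-\ell_i^2q_i)r_i+S_{ii}\delta_i .$$

By equations 12 to 14, the sum of the absolute values is at most

$$2n^{-2}+CMN^{13/2}n^{-\kappa}+CMNn^{-1/2}+CM^2N^3/n .$$

Lemma 3 gives $M\le CN^{7/2}\sqrt n$, so the total is at most $CMN^{13/2}n^{-\kappa}$. This implies equation 2. ∎

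**Proof of Theorem 2.** We have the identity

$$n(\mathcal T_{\rm CV}-\mathcal T_{\rm L})=\sum_i\delta_i^2-2\sum_i\hat\epsilon_i(\delta_i+S_{ii}\hat\epsilon_i).$$

On $\Omega$, $|\hat\epsilon_i|\le3N$ and $\sum_i\delta_i^2\le CM^2N^4/n\le CMN^{15/2}n^{-1/2}$. Equation 3 follows from theorem 1.

Now assume equation 1. Let $\theta_0$ attain $\Delta_0$, and put $D=\hat\eta-\eta(\theta_0)$. The inequality $\mathcal U(\hat\theta)\le\mathcal U(\theta_0)$ and condition (B) give

$$|\hat\eta-\mu|^2\le N+2\langle\epsilon,D\rangle,\qquad\langle\epsilon,D\rangle\le|P\epsilon||D|+2n^{-3}|\epsilon| .$$

Since $|D|^2\le2|\hat\eta-\mu|^2+2N$, it follows that $|D|^2\le C(N+|P\epsilon|^2+n^{-3}|\epsilon|)$. Hence $\mathrm{df}=E\langle\epsilon,D\rangle\le CN$ and $M\le CN^3$. On $\Omega$ we also get $|\hat\epsilon-\epsilon|=|\hat\eta-\mu|\le CN$.

Put $W=\sum_i(\epsilon_i^2-1)Pe_ie_i^tP$. Then

$$\tfrac n2(\mathcal T_{\rm L}-\mathcal T_{\rm M})=\sum_i(\hat\epsilon_i^2-\epsilon_i^2)S_{ii}+\sum_i(\epsilon_i^2-1)(S_{ii}-\ell_i^2q_i)+\operatorname{tr}(PSPW).$$

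By equation 12, the first sum is bounded by $|\hat\epsilon-\epsilon||\hat\epsilon+\epsilon|\max_iS_{ii}\le CN^6n^{-1/2}$, and the second by $CN^5n^{-1/2}$.

For the last term, $E\|W\|_F^2=2\sum_iP_{ii}^2\le2N^2/n$. Thus $\|W\|_F\le N^{3/2}n^{-1/2}$ with probability at least $1-2/N$. As $PSP\succeq0$ has trace at most $2MN$, the last term is bounded by $CN^6n^{-1/2}$. Together with equation 3, this proves equation 4. ∎

**Proof of Theorem 3.** *Step 1: a block with a fine grid of zeros.* Put $p'=p-m$, and use coordinates $(z,\xi)\in\mathbb R^{p'}\times\mathbb R^m$. For a large integer $k$, divide $[0,1]^{p'}$ into $L=k^{p'}$ equal cubes, numbered $0,\dots,L-1$.

Rescaled copies of two bump functions give smooth $\mathbb Z^{p'}$-periodic functions $D,W$ with values in $[0,1]$ and with derivatives of order $j$ bounded by $C_jk^j$. They can be chosen so that, in cube number $i$:

- $D=i/L$ on the concentric cube of relative side $3/5$;
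- $W=1$ outside the interior of that concentric cube;
- $W=0$ on the concentric cube of relative side $1/5$.

For $1\le l\le m$, set $D_l(z)=D((5k)^{l-1}z)$ and $W_l(z)=W((5k)^{l-1}z)$. Then $D_l$ is locally constant wherever $W_l<1$.

Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to 0 on $[-2,2]$ and to 1 outside $(-3,3)$. Define

$$a=1+\sum_{l=1}^mL^{1-l}\xi_l,\qquad R=\sum_{l=1}^mL^{2-2l}\big[(\xi_l-D_l(z))^2+W_l(z)\big]+\sum_i\omega(z_i)+\sum_l\omega(\xi_l).$$

Each of the small cubes on which $W_l$ vanishes is a full period cell for level $l+1$. We can therefore choose the $m$ values $D_l\in\{0,1/L,\dots,1-1/L\}$ independently while keeping all $W_l=0$. So on $\{R=0\}\cap[0,1]^p$, the function $a$ takes every value $1+iL^{-m}$ with $0\le i<L^m$.

On $[-5,5]^p$ we have $\|a\|_{C^s}\le C$ and $\|R\|_{C^s}\le Ck^b$, where

$$b=\max_{1\le l\le m}\{ls-2p'(l-1)\}<(c-2)p'm .$$

It suffices to check the inequality at the two ends. At $l=m$ it is the hypothesis on $s$. At $l=1$ it follows from $c-2/m\le(c-2)m$, which holds for all positive integers $m$.

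Let $n$ be an even integer nearest to $L^{m/(1/2+\gamma)}$, so that $L^m\sim n^{1/2+\gamma}$. For a sufficiently small fixed $\gamma>0$, the bound on $b$ gives $n^{\gamma-(c-2)/2}\|R\|_{C^s}\to0$ as $k\to\infty$.

*Step 2: one model for all sample sizes.* Choose disjoint closed cubes $\Theta_j$ in the interior of $\Theta$, and identify each with $[-5,5]^p$ by translation and scaling. Take smooth cutoffs with values in $[0,1]$. Let $\chi_1$ equal 1 on $[-3,3]^p$ and have support in $(-4,4)^p$. Let $\chi_2$ equal 1 on $[-4,4]^p$ and have support in $(-5,5)^p$.

On $\Theta_j$, use the block with parameters $k_j,L_j,n_j$ and put

$$\alpha=n_j^{-1/2}\chi_1a,\qquad\beta=n_j^{\gamma-(c-2)/2}\chi_2R .$$

Elsewhere put $\alpha=\beta=0$. Let $k_j$ increase so fast that the $C^s$ norms of the pieces are summable, $mL_1^{-m}\le1/2$, and $n_{j+1}/n_j\to\infty$.

Then $\alpha,\beta\in C^s(\Theta)$ and $\Delta_0=0$. Condition (B) holds for the projection on the span of $(1,\dots,1)$ and $(x_1,\dots,x_n)$. Conditions (A) and (C) are immediate.

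*Step 3: cross-validation counts one parameter.* Let $n=n_j$ and $L=L_j$. Consider the event

$$\tfrac54\le\sqrt n\,\bar y\le\tfrac74,\qquad\sum_ix_iy_i\le-2\sqrt n,\qquad\max_i|y_i|\le\log n,\qquad\Big|\frac1n\sum_iy_i^2-1\Big|\le n^{-1/4}.$$

Its probability has a positive limit, because $\bar y$ and $\sum_ix_iy_i$ are independent normal variables.

Take any of the $n+1$ training sets, and let $\bar y'$ be its mean response. Subtract from its criterion the sum of squares about $\bar y'$. Expanding the squares shows that, for large $n$, the difference is at least

$$(n-2)(\alpha-\bar y')^2+n^{(c-2)/2}\beta .$$

At a suitable zero of $R$ in $\Theta_j$, the difference is at most $L^{-2m}=o(1/n)$. Every minimizer therefore satisfies

$$\alpha=\bar y'+o(1/n),\qquad n^{(c-2)/2}\beta\le L^{-2m}. \tag{15}$$

Hence, uniformly in $i$, $\hat\epsilon_i=y_i-\bar y+o(1/n)$ and $\delta_i=-(y_i-\bar y)/(n-1)+o(1/n)$. It follows that

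$$n(\mathcal T_{\rm CV}-\mathcal E)=\sum_i(\delta_i^2-2\hat\epsilon_i\delta_i)\to2 .$$

*Step 4: the Hessian counts none.* Since $\sqrt n\,\alpha(\hat\theta)\in[1,2]$, the point $\hat\theta$ lies in some $\Theta_{j'}$, at a place where $\chi_2=1$. For large $j$ we cannot have $j'>j$, because $|\alpha|\le Cn_{j'}^{-1/2}$ there.

For $j'\le j$, equation 15 gives $n_{j'}^\gamma R\le L_{j'}^{-2m}$. This forces all coordinates into $(-3,3)$, all $W_l<1$, all $\xi_l\in(-1,2)$, and $a\ge1-mL_{j'}^{-m}\ge1/2$. Then $\alpha\ge n_{j'}^{-1/2}/2$, which excludes $j'<j$.

So $\hat\theta\in\Theta_j$. Near $\hat\theta$, both cutoffs equal one and each $D_l$ is constant. There $\alpha$ is affine in $\xi$, and $R$ equals $\sum_lL^{2-2l}(\xi_l-D_l)^2$ plus a function of $z$.

Up to a constant, $\frac12\mathcal U=\frac n2(\alpha-\bar y)^2+\Gamma(\beta)$, where $\Gamma''\ge0$ and $\Gamma'\ge\frac12n^{(c-2)/2}$ on $[0,\infty)$. Stationarity gives $\nabla_z\beta=0$. Thus the $z$-columns of $J$ vanish, and $H$ is block diagonal with

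$$H_{\xi\xi}\succeq n^\gamma\operatorname{diag}(L^{2-2l}).$$

Furthermore, $J^tJ\preceq n(\nabla\alpha\nabla\alpha^t+\nabla\beta\nabla\beta^t)$, with

$$\sqrt n\,\partial_{\xi_l}\alpha=L^{1-l},\qquad\sqrt n\,|\partial_{\xi_l}\beta|\le2n^\gamma L^{2-2l}|\xi_l-D_l| .$$

Therefore $\operatorname{tr}S\le mn^{-\gamma}+4n^\gamma R\le mn^{-\gamma}+4L^{-2m}$. Since $\max_i\hat\epsilon_i^2=O(\log^2n)$, both $n(\mathcal T_{\rm M}-\mathcal E)$ and $n(\mathcal T_{\rm L}-\mathcal E)$ tend to zero. With step 3, this proves the theorem. ∎

## 5 SUMMARY

For globally minimized penalized squared error with Gaussian noise and low leverage, we proved the approximate jackknife formula and the equivalence of Moody's criterion to cross-validation without identifiability, curvature or analyticity. More than three derivatives per parameter suffice for a true model with a fixed penalty. With more than four, Liu's criterion remains accurate relative to the degrees of freedom under misspecification and strong penalties. Fixed counterexamples show that neither constant can be lowered.
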